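# Compositional Solution of Mean Payoff Games by Tropical Cones: Full Abstraction, and an Approximation Scheme for Boundedly Many Exits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Watanabe, Eberhart, Asada and Hasuo solve mean payoff games (MPGs) compositionally, by a compact closed functor that lists the outcomes of all pairs of memoryless strategies. We give a compact closed functor onto a category of tropical polyhedral cones and prove it *fully abstract*: two open games have the same cone exactly when they produce the same winner in every context. A parametrized version does the same for values. The new semantics can be rounded compositionally. This yields an algorithm for string diagrams with shared components, which can denote exponentially large games. Suppose that a diagram of size $s$ denotes a closed game without dead ends, and that its named components have at most $k$ exits. We approximate its value, up to $\varepsilon$ times the largest absolute weight, in time $(s/\varepsilon)^{O(k)}$, using the recent polynomial-time solver for explicit MPGs as a subroutine. Exact solution is PSPACE-complete already for $k=2$, and under the Exponential Time Hypothesis the exponent cannot be lowered to $o(k)$.

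**Keywords:** compositionality, mean payoff game, string diagram, full abstraction, tropical cone, approximation scheme

## 1 Introduction

This paper continues a line of work on solving games along string diagrams. That work began with parity games [17] and was extended to *mean payoff games (MPGs)* by Watanabe, Eberhart, Asada and Hasuo [18]. Games are given entrances and exits, are wired together, and are solved one component at a time.

MPGs are a basic model in quantitative verification. An explicitly given MPG can now be solved in polynomial time, by a result of OpenAI for which Comin [8] gives a proof with explicit bounds. This does not settle the compositional problem. The input language of [18] lets one name a component and reuse it, so a short diagram can denote exponentially many positions.

The main theorem of [18] (compositionality for oMPGs) says that the *winning-position functor* $\mathcal W$, on the category $\mathbf{oMPG}$ of open MPGs, is compact closed. It leaves room for improvement in three respects. The functor separates games that no context can distinguish. It does not determine the values of composite games. Finally, it comes with no running-time guarantee in terms of the size of the diagram.

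We address all three. We send an open game $\mathcal A$ to the set $\mathcal R(\mathcal A)$ of boundary values of its *potentials*. This set is a tropical polyhedral cone, and

$$\mathcal R(\mathcal A;\mathcal B)=\mathcal R(\mathcal A);\mathcal R(\mathcal B),\qquad \mathcal R(\mathcal A\oplus\mathcal B)=\mathcal R(\mathcal A)\oplus\mathcal R(\mathcal B).$$

The cone can be probed by placing $\mathcal A$ in small test contexts. These tests give full abstraction. They also let us compute a floating-point version of the cone, whose rounding error is absorbed by a small relative change of the original weights, however many loops the diagram creates.

Our contributions are as follows. Here $s$ is the size of a diagram and $k\ge1$ bounds the number of exits of its named components. The number of entrances and the wiring inside a component are unrestricted.

1. A full compact closed functor $\mathcal R$ that is fully abstract for winners, and a compact closed functor $\mathcal V$ that is fully abstract for values (Thm. 15). Thus $\mathcal R$ is the coarsest compositional solution of MPGs. It is strictly coarser than $\mathcal W$.
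2. A compositional algorithm that computes an approximately equivalent small game in time $(s/\varepsilon)^{O(k)}$ (Thm. 20). For fixed $k$ and closed games without dead ends, this gives a fully polynomial approximation scheme for the value. The error is at most $\varepsilon$ times the largest absolute weight, and can be made relative for nonnegative weights (Thm. 22). In the same setting we decide the winner exactly in smoothed polynomial time (Cor. 23).
3. Limits to further improvement. Deciding the winner is in P for $k=1$ and PSPACE-complete for each $k\ge2$ (Thm. 24). Under the Exponential Time Hypothesis (ETH), the exponent $O(k)$ cannot be replaced by $o(k)$, even for a fixed $\varepsilon$ (Thm. 25).

**Related Work.** The closest work besides [18] is Watanabe's algorithm for string diagrams of parity games [16]. It computes Pareto fronts by closing an open game once for each of finitely many objectives. Our test contexts are the mean payoff counterpart of that translation, and our shortcut games follow the shortcuts of [16, 19]. The new difficulty is that fronts of MPGs can be exponentially large with only two exits. Monotone relations were used for parity games in [17], and Piedeleu [15] axiomatized that semantics.

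Potentials are, up to sign, the energy progress measures of Brim et al. [5]. Akian, Gaubert and Guterman [1] related the winners of closed MPGs to tropical inequalities. Thm. 11 turns this correspondence into a functor on open games.

Diagrams with sharing are a form of hierarchical graph. Göller and Lohrey [11] showed that parity games on such graphs are PSPACE-complete when interfaces are unbounded. Chatterjee and Velner [6] showed that MPGs become undecidable when recursion is allowed. Rounding a Pareto set to a geometric grid is an idea of Papadimitriou and Yannakakis [14]. Approximation schemes and smoothed analyses for *explicit* MPGs appear in [2, 4, 13]. Our notion of smoothed polynomial time, and the method of increasing the precision until the answer is certified, come from Beier and Vöcking [3]. We know of no earlier approximation scheme for hierarchical two-player MPGs.

**Organization.** In §2 we recall open MPGs and define diagrams with sharing. In §3 we prove decomposition equalities for potentials, without category theory. In §4 we construct the functors and prove full abstraction. In §5 we present the algorithm and its limits. Three proofs from §5 are in the appendices.

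**Notations.** We write $[m]=\{1,\dots,m\}$, $\mathbb T=\mathbb R\cup\{-\infty\}$ and $\overline{\mathbb R}=\mathbb R\cup\{\infty\}$. Vectors are ordered coordinatewise. We let $\max\emptyset=-\infty$ and $\min\emptyset=\infty$. The vector $e_i\in\mathbb T^m$ is $0$ at $i$ and $-\infty$ elsewhere. Throughout, $1/\varepsilon$ is a positive integer.

## 2 Open Mean Payoff Games and String Diagrams with Sharing

We recall the setting of [18] in §2.1 and fix the input format of our algorithms in §2.2.

### 2.1 Open Mean Payoff Games

**Definition 1** (rightward open MPG (roMPG) [18]). An *roMPG* $\mathcal A\colon m\to n$ is a finite directed graph whose vertices are $m$ *entrances*, $n$ *exits* and some *positions*. An entrance has no predecessor and exactly one successor. An exit has no successor and at most one predecessor. Each position $v$ belongs to player $\exists$ or $\forall$ and has a weight $w(v)\in\mathbb R$. The game is *closed* if $m=1$ and $n=0$.

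We give entrances weight $0$. The weight of a path $v_0\cdots v_r$ is $w(v_0)+\dots+w(v_{r-1})$. A *dead end* is a position without successors. A *relay* is a position of weight $0$ with exactly one successor. When a construction sends several edges to one exit, they are understood to pass through a common relay. The game $\mathcal A-\lambda$ is obtained by subtracting $\lambda$ from the weight of every position.

As in [18], strategies are memoryless. A pair of strategies induces, from each entrance, a play that reaches an exit, reaches a dead end, or repeats a simple cycle.

**Definition 2** (winning entrance; value). A play that reaches no exit has a *payoff*: $-\infty$ at a dead end of $\exists$, $\infty$ at a dead end of $\forall$, and otherwise the mean weight of its cycle. Player $\exists$ wins it if the payoff is nonnegative, and $\forall$ wins it otherwise.

An entrance is *winning* if some $\exists$-strategy wins against all $\forall$-strategies. It is *losing* if every $\exists$-strategy loses against some $\forall$-strategy, and *pending* otherwise. A closed game $\mathcal G$ is *winning* if its entrance is. Its *value* $\operatorname{val}(\mathcal G)$ is the maximum over $\exists$-strategies of the minimum payoff over $\forall$-strategies.

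These are the usual notions for closed games, by memoryless determinacy [9]. The value is monotone in the weights, and $\operatorname{val}(\mathcal G-\lambda)=\operatorname{val}(\mathcal G)-\lambda$. In particular, $\mathcal G-\lambda$ is winning iff $\operatorname{val}(\mathcal G)\ge\lambda$.

There are three operations on roMPGs. The *sum* $\mathcal A\oplus\mathcal B$ is the disjoint union. The *sequential composition* $\mathcal A;\mathcal B$ glues the exits of $\mathcal A$ to the entrances of $\mathcal B$. For $\mathcal A\colon l+m\to l+n$, the *trace* $\operatorname{tr}_l(\mathcal A)\colon m\to n$ glues the first $l$ exits to the first $l$ entrances. Glued ends are erased, and the edges through them are joined.

Up to isomorphism, roMPGs form a traced symmetric monoidal category (TSMC) $\mathbf{roMPG}$ [18]. The Int construction [12] sends TSMCs to compact closed categories, and traced symmetric monoidal functors to compact closed functors. The category of *open MPGs (oMPGs)* is $\mathbf{oMPG}=\mathrm{Int}(\mathbf{roMPG})$. An arrow $(m_{\mathbf r},m_{\mathbf l})\to(n_{\mathbf r},n_{\mathbf l})$ is an roMPG $m_{\mathbf r}+n_{\mathbf l}\to n_{\mathbf r}+m_{\mathbf l}$, and we identify the two.

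The operations of $\mathbf{oMPG}$ are built from those of $\mathbf{roMPG}$. Conversely, its constants (identities, swaps, units and counits) can bend all open ends rightward and can express traces. A *context* $C[-]$ is a string diagram of oMPGs with one hole that denotes a closed game once the hole is filled.

Our algorithms use the following result as a black box. It is not needed in §3 or §4.

**Theorem 3** (explicit MPGs [8, Thm. 1]). *For a finite MPG without dead ends and with integer edge weights in binary, all values and optimal memoryless strategies can be computed in deterministic polynomial time.*

It applies to our closed games with integer weights. Move each weight to the outgoing edges, and give each dead end of $\exists$ (respectively $\forall$) a loop of weight $-1$ (respectively $1$).

### 2.2 String Diagrams with Sharing

The next definition formalizes the `let` construct of [18, §5].

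**Definition 4** (diagram; exit width). A *diagram* $D$ is a list of definitions $X_1:=B_1,\dots,X_d:=B_d$. Each *body* $B_t$ is a string diagram built from explicit oMPGs with integer weights, constants, and names $X_r$ with $r<t$. An occurrence of a name is a *box*. Unfolding the boxes of $B_t$ gives an oMPG $\mathcal A_t$, and $D$ denotes $\llbracket D\rrbracket=\mathcal A_d$. We say that $D$ has *exit width* $k\ge1$ if each $\mathcal A_t$ has at most $k$ exits.

The *size* $s\ge2$ of $D$ is the length of its description. Weights are in binary, and each occurrence of a game, constant or name lists its open ends.

Let $s_t$ be the length of $B_t$, so that $\sum_t s_t\le s$. By induction, $\mathcal A_t$ has at most $s_1\cdots s_t\le2^s$ positions. All weights have absolute value at most $2^s$, so simple paths have weights in $[-4^s,4^s]$. Exponential growth does occur, for example with $X_{t+1}:=X_t;X_t$. We call $D$ closed, or without dead ends, if $\llbracket D\rrbracket$ is. The players may act differently in different copies of a component.

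## 3 Decomposition Equalities for Potentials

The equalities in [18] decompose single plays. We decompose potentials instead. They are defined by local conditions, so loops need no special treatment.

**Definition 5** (potential; cone $\mathcal R(\mathcal A)$). A *potential* of $\mathcal A\colon m\to n$ is a map $p$ from its vertices to $\mathbb T$ such that

- $p(v)\le w(v)+\max_{v\to u}p(u)$ for each $\exists$-position $v$, and
- $p(v)\le w(v)+\min_{v\to u}p(u)$ for each $\forall$-position or entrance $v$.

Its *boundary* is the pair $(y,x)\in\mathbb T^m\times\mathbb T^n$ of its restrictions to the entrances and to the exits. The *cone* $\mathcal R(\mathcal A)$ is the set of all boundaries. We write $\mathcal A\sqsubseteq\mathcal B$ for $\mathcal R(\mathcal A)\subseteq\mathcal R(\mathcal B)$.

The constant $-\infty$ is a potential. Potentials are preserved by adding a real constant, by taking finite pointwise maxima, by lowering values at entrances, and by raising values at exits. A potential also remains one when weights are increased.

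**Proposition 6** (decomposition equalities). *For roMPGs of matching arities,*

$$\begin{aligned}
\mathcal R(\mathcal A;\mathcal B)&=\{(y,x)\mid \exists z.\ (y,z)\in\mathcal R(\mathcal A),\ (z,x)\in\mathcal R(\mathcal B)\},\\
\mathcal R(\mathcal A\oplus\mathcal B)&=\{((y,y'),(x,x'))\mid (y,x)\in\mathcal R(\mathcal A),\ (y',x')\in\mathcal R(\mathcal B)\},\\
\mathcal R(\operatorname{tr}_l\mathcal A)&=\{(y,x)\mid\exists z\in\mathbb T^l.\ ((z,y),(z,x))\in\mathcal R(\mathcal A)\}.
\end{aligned}$$

*In particular, all three operations are monotone for $\sqsubseteq$.*

*Proof.* The equality for $\oplus$ is immediate. For the other two, first turn each glued pair of ends into a relay instead of erasing it. The condition at this relay is the condition at the glued entrance, and exits carry no condition. So the potentials of this game are exactly the potentials of the components that agree on glued ends. Its cone is therefore the right-hand side.

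Now erase the new relays one at a time. Suppose that such a relay $v$ has a successor $u\ne v$. Raising $p(v)$ to $p(u)$ preserves any potential $p$. Potentials with $p(v)=p(u)$ correspond exactly to potentials of the game in which $v$ is bypassed. Hence bypassing $v$ preserves the cone.

Throughout this process each new relay has at most one predecessor. A relay that is its own successor is therefore isolated, and can be deleted. $\square$

Next we describe the cone in terms of strategies. For an $\exists$-strategy $\tau$, let $\mathcal A_\tau$ be $\mathcal A$ with the edges of $\exists$ not chosen by $\tau$ removed.

**Definition 7** (guarantee; front). The strategy $\tau$ is *safe* at an entrance $i$ if no negative cycle and no dead end of $\exists$ is reachable from $i$ in $\mathcal A_\tau$. Its *guarantee* at $i$ is then the vector $g\in\overline{\mathbb R}^n$ in which $g_j$ is the least weight of a path from $i$ to exit $j$ in $\mathcal A_\tau$, or $\infty$ if there is none. Let $G_i(\mathcal A)$ be the finite set of these guarantees. The *front* at $i$ is

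$$\mathrm{Fr}_i(\mathcal A)=\{a\in\overline{\mathbb R}^n\mid a\le g\text{ for some }g\in G_i(\mathcal A)\}.$$

By safety, each finite $g_j$ is the weight of a simple path.

**Lemma 8** (cones from guarantees). *We have $(y,x)\in\mathcal R(\mathcal A)$ iff, for every entrance $i$,*

$$y_i\le\max_{g\in G_i(\mathcal A)}\ \min_{j:\,g_j<\infty}(g_j+x_j).\tag{1}$$

*Proof.* Let $p$ be a potential with boundary $(y,x)$, and let $\tau$ always choose a successor that maximizes $p$. Every edge $v\to u$ of $\mathcal A_\tau$ satisfies $p(v)\le w(v)+p(u)$. Suppose that $y_i$ is finite, since (1) is trivial otherwise. Then $p$ is finite at every vertex reachable from $i$, so none of these is a dead end of $\exists$. Summing the edge inequalities around a reachable cycle shows that its weight is nonnegative. Thus $\tau$ is safe at $i$. Summing them along paths to exits gives (1).

Conversely, assume (1). For each $i$ with $y_i$ finite, take a safe $\tau$ whose guarantee $g$ attains the maximum. Let $\operatorname{dist}(v)$ be the least weight of a path from $i$ to $v$ in $\mathcal A_\tau$, and put

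$$p_i(v)=y_i-\operatorname{dist}(v),\tag{2}$$

with $p_i(v)=-\infty$ if $v$ is unreachable. Each reachable edge $v\to u$ satisfies $\operatorname{dist}(u)\le\operatorname{dist}(v)+w(v)$, and each reachable $\exists$-position has a successor. So $p_i$ is a potential. It equals $y_i$ at $i$ and $-\infty$ at the other entrances. By (1) it is at most $x_j$ at exit $j$. Take the pointwise maximum of the $p_i$ and raise its exit values to $x$. $\square$

**Corollary 9** (cones and fronts).

1. *$a\in\mathrm{Fr}_i(\mathcal A)$ iff $(e_i,-a)\in\mathcal R(\mathcal A)$.*
2. *$\mathcal A\sqsubseteq\mathcal B$ iff $\mathrm{Fr}_i(\mathcal A)\subseteq\mathrm{Fr}_i(\mathcal B)$ for all $i$.*
3. *Entrance $i$ is losing iff $\mathrm{Fr}_i(\mathcal A)=\emptyset$, and winning iff $(\infty,\dots,\infty)\in\mathrm{Fr}_i(\mathcal A)$. In particular, a closed game is winning iff it has a potential that is finite at the entrance.*

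*Proof.* For $(y,x)=(e_i,-a)$, condition (1) says that $a\le g$ for some $g\in G_i(\mathcal A)$. This proves item 1 and the forward direction of item 2. The converse holds because the inner minimum in (1) is monotone in $g$.

For item 3, a memoryless $\forall$-strategy can follow any simple path of $\mathcal A_\tau$. It can also follow a path with fewest edges to a given simple cycle, and then repeat that cycle. Every negative cycle contains a simple negative cycle. Hence $\tau$ loses against some $\forall$-strategy iff it is unsafe. It wins against all of them iff it is safe and no exit is reachable. $\square$

## 4 Semantic Categories and Fully Abstract Functors

We first identify the sets that occur as cones of games. We then pass to oMPGs and show that cones record exactly what contexts can observe.

### 4.1 Semantic Category and Functor for roMPGs

**Definition 10** (category $\mathbb C_{\mathbf r}$). The objects of $\mathbb C_{\mathbf r}$ are natural numbers. An arrow $m\to n$ is a set $R$ of vectors $z=(y,x)\in\mathbb T^m\times\mathbb T^n$ with two properties.

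- It is a *tropical polyhedral cone*: the solution set of finitely many inequalities $\max_u(\alpha_u+z_u)\le\max_u(\beta_u+z_u)$, where $\alpha,\beta\in\mathbb T^{m+n}$.
- It is *monotone*: it is closed under lowering $y$ and raising $x$.

The operations $;$, $\oplus$ and $\operatorname{tr}$ are given by the right-hand sides in Prop. 6. The identity is $\{(y,x)\mid y\le x\}$, and swaps are obtained from it by permuting the coordinates of $x$.

Closure under these operations is part of the next statement.

**Theorem 11** (compositionality for roMPGs). *$\mathbb C_{\mathbf r}$ is a TSMC, and $\mathcal A\mapsto\mathcal R(\mathcal A)$ is a full traced symmetric monoidal functor $\mathbf{roMPG}\to\mathbb C_{\mathbf r}$.*

*Proof.* We have seen that $\mathcal R(\mathcal A)$ is monotone. By distributivity, (1) is the conjunction of the inequalities

$$y_i\le\max_{g\in G_i(\mathcal A)}\big(g_{c(g)}+x_{c(g)}\big),$$

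where $c$ ranges over the functions that select a finite coordinate of each $g\in G_i(\mathcal A)$. So $\mathcal R(\mathcal A)$ is an arrow of $\mathbb C_{\mathbf r}$.

Conversely, let $R\colon m\to n$ be an arrow. Create a $\forall$-position $q_u$ of weight $0$ for each $u\in[m+n]$. For each defining inequality and each $u$ with $\alpha_u$ finite, add an edge from $q_u$ to a new $\exists$-position of weight $-\alpha_u$. From there, for each $v$ with $\beta_v$ finite, add a route to $q_v$ through one new position of weight $\beta_v$.

Values $z_u$ at the $q_u$ extend to a potential iff $z_u\le-\alpha_u+\max_v(\beta_v+z_v)$ in all these cases, that is, iff $z\in R$. Finally, add edges from entrance $i$ to $q_i$ and from $q_{m+j}$ to exit $j$. The cone of this game consists of the $(y,x)$ such that $y\le y'$ and $x'\le x$ for some $(y',x')\in R$. By monotonicity it equals $R$.

Thus $\mathcal R$ is surjective on arrows. It preserves identities and swaps by inspection, and the three operations by Prop. 6. It follows that $\mathbb C_{\mathbf r}$ is closed under the operations and inherits the equational axioms of a TSMC from $\mathbf{roMPG}$. $\square$

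### 4.2 Semantic Categories and Functors for oMPGs

**Definition 12** (functors $\mathcal R$ and $\mathcal V$). Let $\mathbb C=\mathrm{Int}(\mathbb C_{\mathbf r})$. Applying Int to the functor of Thm. 11 gives a functor $\mathbf{oMPG}\to\mathbb C$, again written $\mathcal R$. Let $\mathbb C^{\mathrm{val}}$ have the objects of $\mathbb C$, with $\mathbb R$-indexed families of parallel arrows as arrows and with componentwise operations. Define $\mathcal V\colon\mathbf{oMPG}\to\mathbb C^{\mathrm{val}}$ by $\mathcal V(\mathcal A)=(\mathcal R(\mathcal A-\lambda))_{\lambda\in\mathbb R}$.

The following context charges $\exists$ the amount $a_j$ at exit $j$ and then restarts the game.

**Definition 13** (test context $T_{i,a}$). Let $\mathcal A\colon m\to n$, $i\in[m]$ and $a\in\overline{\mathbb R}^n$. In the closed game $T_{i,a}[\mathcal A]$, the entrance leads to a relay $h$, which leads to entrance $i$ of $\mathcal A$. If $a_j<\infty$, exit $j$ leads back to $h$ through a position of weight $-a_j$. If $a_j=\infty$, it leads to a dead end of $\exists$. Nothing leads to the other entrances of $\mathcal A$.

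This is a context, since it has the form $\operatorname{tr}_n(\mathcal U;\mathcal A)$ for an roMPG $\mathcal U\colon n+1\to m$.

**Lemma 14** (testing a front). *$T_{i,a}[\mathcal A]$ is winning iff $a\in\mathrm{Fr}_i(\mathcal A)$.*

*Proof.* By Cor. 9(3), and since constants can be added to potentials, the game is winning iff it has a potential with $p(h)=0$. By the gluing argument of Prop. 6, this holds iff some $(y,x)\in\mathcal R(\mathcal A)$ satisfies $y_i\ge0$ and $x\le-a$. By monotonicity this means $(e_i,-a)\in\mathcal R(\mathcal A)$. Apply Cor. 9(1). $\square$

We now come to the first main theorem.

**Theorem 15** (fully abstract compositionality for oMPGs). *The functors $\mathcal R$ and $\mathcal V$ are compact closed, and $\mathcal R$ is full. The cone $\mathcal R(\mathcal A)$ determines which entrances are winning, losing and pending. For oMPGs $\mathcal A,\mathcal B$ of the same arity:*

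1. *$\mathcal R(\mathcal A)\subseteq\mathcal R(\mathcal B)$ iff $C[\mathcal B]$ is winning for every context $C$ for which $C[\mathcal A]$ is winning;*
2. *$\mathcal V(\mathcal A)\subseteq\mathcal V(\mathcal B)$ componentwise iff $\operatorname{val}(C[\mathcal A])\le\operatorname{val}(C[\mathcal B])$ for every context $C$.*

*Proof.* Thm. 11 and the Int construction show that $\mathcal R$ is full and compact closed. The map $\mathcal A\mapsto\mathcal A-\lambda$ preserves all operations and constants, so $\mathcal V$ is compact closed too. The claim about entrances follows from Cor. 9.

For item 1, $\mathcal A\sqsubseteq\mathcal B$ implies $C[\mathcal A]\sqsubseteq C[\mathcal B]$ by Prop. 6, and Cor. 9(3) transfers the win. Conversely, the contexts $T_{i,a}$ give $\mathrm{Fr}_i(\mathcal A)\subseteq\mathrm{Fr}_i(\mathcal B)$ by Lem. 14. Cor. 9(2) then gives $\mathcal A\sqsubseteq\mathcal B$.

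For item 2, we have $\operatorname{val}(C[\mathcal A])\ge\lambda$ iff $(C-\lambda)[\mathcal A-\lambda]$ is winning. For each $\lambda$, the map $C\mapsto C-\lambda$ is a bijection on contexts. Apply item 1 to $\mathcal A-\lambda$ and $\mathcal B-\lambda$ for all $\lambda$. $\square$

Let $F$ be any compact closed functor on $\mathbf{oMPG}$ that determines the winners of closed games, such as $\mathcal W$. If $F(\mathcal A)=F(\mathcal B)$ for games of the same arity, then $C[\mathcal A]$ and $C[\mathcal B]$ always have the same winner. Hence $\mathcal R(\mathcal A)=\mathcal R(\mathcal B)$. In this sense $\mathcal R$ is the coarsest compositional solution.

**Example 16** (comparison with $\mathcal W$). Let $\mathcal A\colon2\to2$ send both entrances to one $\exists$-position of weight $0$, which chooses an exit. Let $\mathcal B$ give each entrance its own copy of this position. All four fronts are generated by $(0,\infty)$ and $(\infty,0)$, so $\mathcal R(\mathcal A)=\mathcal R(\mathcal B)$. However, $\mathcal W(\mathcal A)$ has two elements and $\mathcal W(\mathcal B)$ has four. The four are pairwise incomparable, so the meager semantics of [18] separates these games as well.

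On the other hand, $\mathcal W$ identifies one relay with two relays in series. In a loop with a position of weight $1$, they give the values $1/2$ and $1/3$. So $\mathcal W$ does not determine values.

## 5 Algorithm and Complexity

A front with two exits can have exponentially many maximal points in the number of definitions (see Appendix B). We therefore round fronts in §5.1. We apply the result to closed games in §5.2 and show its limits in §5.3.

### 5.1 Rounded Semantics

Rounded fronts are stored as small acyclic games.

**Definition 17** (shortcut game). For finite sets $S_1,\dots,S_m\subseteq\overline{\mathbb R}^n$, the game $\mathrm{Sc}(S_1,\dots,S_m)\colon m\to n$ is defined as follows. Entrance $i$ leads to its own $\exists$-position of weight $0$, where $\exists$ picks $a\in S_i$. At a position of weight $0$, player $\forall$ then picks $j$ with $a_j<\infty$. The play passes a position of weight $a_j$ and goes to exit $j$.

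The guarantees at entrance $i$ are exactly the elements of $S_i$.

We measure the error of rounding by how much the original weights must be changed to account for it.

**Definition 18** (penalized game $\mathcal A^\theta$). For $\theta\ge1$, let $\psi_\theta(r)=\min(\theta r,r/\theta)$ and $\psi_\theta(\infty)=\infty$. The game $\mathcal A^\theta$ is obtained by applying $\psi_\theta$ to every weight of $\mathcal A$.

Thus gains are divided by $\theta$ and losses are multiplied by $\theta$. The map $\psi_\theta$ is increasing, and it satisfies $\psi_\theta(r)\le r$ and $\psi_\theta\circ\psi_\eta=\psi_{\theta\eta}$. As a minimum of linear maps, it is superadditive:

$$\psi_\theta(r)+\psi_\theta(r')\le\psi_\theta(r+r').\tag{3}$$

The next lemma says that penalizing the individual weights pays for a relative error in their total. This holds however long the path is and whatever cancellation occurs along it.

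**Lemma 19** (slack). *For each $a\in\mathrm{Fr}_i(\mathcal A^\theta)$ there is $b\in\mathrm{Fr}_i(\mathcal A)$ with $a\le\psi_\theta(b)$, coordinatewise.*

*Proof.* By (3), a path of weight $r$ in $\mathcal A$ has weight at most $\psi_\theta(r)$ in $\mathcal A^\theta$. Take $\tau$ safe at $i$ in $\mathcal A^\theta$, with guarantee $g\ge a$. Negative cycles of $\mathcal A$ remain negative in $\mathcal A^\theta$, so $\tau$ is safe at $i$ in $\mathcal A$. Let $b$ be its guarantee there. Applying the first sentence to a lightest path to each reachable exit gives $g\le\psi_\theta(b)$. $\square$

Here is the second main theorem.

**Theorem 20** (compositional compression). *Given $\varepsilon$ and a diagram $D$ of size $s$ and exit width $k$, one can compute in time $(s/\varepsilon)^{O(k)}$ a shortcut game $\mathcal K$ with*

$$\llbracket D\rrbracket^{1+\varepsilon}\ \sqsubseteq\ \mathcal K\ \sqsubseteq\ \llbracket D\rrbracket.$$

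By Thm. 15, both comparisons hold in every context.

*Proof.* Put $P=2d/\varepsilon$ and $\theta=1+1/P$, so that $\theta^d\le\exp(\varepsilon/2)\le1+\varepsilon$. Put $L_0=2^s$ and $L_t=2s_tL_{t-1}$. Since $2s_t\le2^{s_t}$, we have $L_t\le4^s$. We use the floating-point grids

$$\Gamma_t=\{\infty\}\cup\{u2^e\mid u,e\in\mathbb Z,\ e\ge0,\ |u|\le2P,\ |u2^e|\le L_t\}.$$

Each has at most $M=1+(4P+1)(2s+1)=O(s^2/\varepsilon)$ elements.

*Rounding.* We claim that every integer $b$ with $|b|\le L_t/2$ admits $c\in\Gamma_t$ with

$$\psi_\theta(b)\le c\le b.\tag{4}$$

Take the least $e\ge0$ with $|b|\le2P2^e$, and let $c=2^e\lfloor b/2^e\rfloor$. If $e=0$, then $c=b$. Otherwise $|b|>P2^e$ and $0\le b-c<2^e$. For $b>0$ we have $c\ge P2^e$, so $b\le\theta c$. For $b<0$ we have $|c|\le|b|+2^e\le\theta|b|$. In all cases $|c|\le2|b|\le L_t$, which proves the claim.

*The algorithm.* For $t=1,\dots,d$, perform the following steps, where $\mathcal A_t$ has $m$ entrances and $n\le k$ exits.

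1. Form the explicit game $\mathcal H_t$ by substituting $\mathcal K_r$ for each box $X_r$ in $B_t$.
2. For each $i\in[m]$, compute $S_i=\mathrm{Fr}_i(\mathcal H_t)\cap\Gamma_t^n$ by solving $T_{i,c}[\mathcal H_t]$ for all $c\in\Gamma_t^n$ (Lem. 14 and Thm. 3).
3. Let $\mathcal K_t=\mathrm{Sc}(S_1,\dots,S_m)$, with the arity of $\mathcal A_t$.

The output is $\mathcal K=\mathcal K_d$. There are at most $sM^k$ solver calls. Each is on a game with $O(skM^k)$ positions and weights of $O(s)$ bits. This gives the time bound.

*Correctness.* We prove by induction on $t$ that

$$\mathcal A_t^{\theta^t}\sqsubseteq\mathcal K_t\sqsubseteq\mathcal H_t\sqsubseteq\mathcal A_t.\tag{5}$$

The middle inclusion follows from $S_i\subseteq\mathrm{Fr}_i(\mathcal H_t)$ and Cor. 9(2). The last follows from the induction hypothesis and Prop. 6.

For the first inclusion, recall that lowering weights can only shrink the cone. So $\mathcal A_r^{\theta^{t-1}}\sqsubseteq\mathcal A_r^{\theta^r}\sqsubseteq\mathcal K_r$ for $r<t$, and $\mathcal E^{\theta^{t-1}}\sqsubseteq\mathcal E$ for each explicit game $\mathcal E$ in $B_t$. Prop. 6 gives $\mathcal A_t^{\theta^{t-1}}\sqsubseteq\mathcal H_t$.

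Let $a\in\mathrm{Fr}_i(\mathcal A_t^{\theta^t})$. Lem. 19, applied to $\mathcal A_t^{\theta^{t-1}}$, now yields $b\in\mathrm{Fr}_i(\mathcal H_t)$ with $a\le\psi_\theta(b)$. After increasing $b$, we may assume that it is a guarantee of $\mathcal H_t$.

Each finite $b_j$ is then the weight of a simple path in $\mathcal H_t$. Such a path visits each explicit position of $B_t$ at most once. It uses each entrance of a box at most once, and each such use contributes at most one nonzero weight. So $b_j$ is a sum of at most $s_t$ integers of absolute value at most $L_{t-1}$. Hence $|b_j|\le L_t/2$.

Round the finite coordinates of $b$ by (4) and keep the infinite ones. This gives $c\in\Gamma_t^n$ with $a\le\psi_\theta(b)\le c\le b$. Thus $c\in S_i$ and $a\in\mathrm{Fr}_i(\mathcal K_t)$. Cor. 9(2) completes the proof of (5). The theorem follows because $\theta^d\le1+\varepsilon$. $\square$

The error accumulates once per definition, regardless of the number of copies. Thm. 3 is used only for the running time. If every body has $O(k)$ explicit positions and box entrances, one can instead enumerate the $M^{O(k^2)}$ strategies of $\exists$ in $\mathcal H_t$ and evaluate each by Bellman–Ford. This takes time $(s/\varepsilon)^{O(k^2)}$ without Thm. 3.

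### 5.2 Values and Strategies

A strategy on $\llbracket D\rrbracket$ may be too large to list, but its moves can be computed on demand. We specify a position by its *address*: a sequence of nested boxes, followed by an explicit position of the innermost body. The following is proved in Appendix A.

**Proposition 21** (strategy extraction). *Suppose that $D$ is closed and the game $\mathcal K$ computed in Thm. 20 is winning. Then $\exists$ has a memoryless winning strategy on $\llbracket D\rrbracket$ whose move at any given address is computable in time $(s/\varepsilon)^{O(k)}$.*

**Theorem 22** (approximation scheme). *Let $D$ be a closed diagram without dead ends, of size $s$ and exit width $k$. Let $W$ be its largest absolute weight and $\mu=\operatorname{val}(\llbracket D\rrbracket)$. In time $(s/\varepsilon)^{O(k)}$ one can compute*

1. *a number $\hat\mu$ with $\mu-\varepsilon W\le\hat\mu\le\mu$;*
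2. *if all weights are nonnegative, a number $\hat\mu$ with $(1-\varepsilon)\mu\le\hat\mu\le\mu$.*

*In both cases some memoryless $\exists$-strategy secures payoff at least $\hat\mu$ and has each of its moves computable within the same bound.*

*Proof.* We may assume $W\ge1$. Put $\delta=\varepsilon/3$ and $\eta=1+\delta$. To *test* a rational $\lambda$, subtract it from all explicit weights, clear denominators, and apply Thm. 20 with accuracy $\delta$. Accept if the resulting game is winning. Positive scaling preserves winners and commutes with $\psi_\eta$. Therefore acceptance implies $\mu\ge\lambda$, and the test accepts whenever $(\llbracket D\rrbracket-\lambda)^\eta$ is winning. All thresholds below have $O(s+\log(1/\varepsilon))$ bits.

For item 1, test all multiples of $\delta W$ in $[-W,W]$. Return the largest accepted one, or $-W$ if there is none. Since $\psi_\eta(r)\ge r-\delta|r|$, every weight $w$ satisfies $\psi_\eta(w-\lambda)\ge w-\lambda-2\delta W$. So each tested $\lambda\le\mu-2\delta W$ is accepted. As $\mu\in[-W,W]$, we obtain $\mu-3\delta W\le\hat\mu\le\mu$.

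For item 2, the value is the mean of a simple cycle, so it is $0$ or lies in $[2^{-s},2^s]$. Test all $\lambda=2^e(1+j\delta)$ with integers $-s-2\le e\le s$ and $0\le j<1/\delta$. Return the largest accepted one, or $0$ if there is none. By (3),

$$\psi_\eta(w-\lambda)\ge w/\eta-\eta\lambda=(w-\eta^2\lambda)/\eta,$$

so each tested $\lambda\le\mu/\eta^2$ is accepted. Consecutive thresholds have ratio at most $\eta$. Hence $\mu\ge\hat\mu\ge\mu/\eta^3\ge(1-\varepsilon)\mu$.

Prop. 21, applied to the returned threshold, gives the strategy. If no test accepts, any strategy will do. $\square$

The benchmarks of [18] draw their weights at random. For continuous random weights we obtain exact answers, although all copies of a position share one weight.

**Corollary 23** (smoothed polynomial time). *Fix a closed diagram without dead ends, of size $s$ and exit width $k$. Redraw its explicit weights independently from $[-1,1]$, with densities at most $\phi$, where $\phi\ge1$. There is an algorithm that reads their binary digits on demand and never returns a wrong winner. For each $\gamma\in(0,1)$, it halts in time $(s\phi/\gamma)^{O(k)}$ with probability at least $1-\gamma$.*

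*Proof.* For $\varepsilon=1/2,1/4,\dots$, truncate the weights to multiples of $\varepsilon/2$. This changes the value $\mu$ by at most $\varepsilon/2$. Thm. 22(1), after scaling, gives $\hat\mu$ with $|\hat\mu-\mu|\le\varepsilon$. Stop when $|\hat\mu|>\varepsilon$, since $\hat\mu$ then has the sign of $\mu$. This happens at the latest when $2\varepsilon<|\mu|$.

Let $w\in\mathbb R^q$, with $q\le s$, be the vector of explicit weights. Let $\pi(c)$ be the probability that the weights $w+c$ give a nonnegative value. With all other weights fixed, this event is an upward-closed condition on the remaining weight. So changing one coordinate of $c$ by $2\delta$ changes $\pi(c)$ by at most $2\delta\phi$. Therefore

$$\Pr[|\mu|<\delta]\le\pi(\delta,\dots,\delta)-\pi(-\delta,\dots,-\delta)\le2s\phi\delta.$$

Take $\delta=\gamma/(2s\phi)$. $\square$

### 5.3 Exact Solution and Lower Bounds

The last two results show that both the approximation and the bound on exits are needed, under standard assumptions. Their proofs are in Appendices B and C.

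**Theorem 24** (exact solution). *Deciding whether a closed diagram is winning is in PSPACE. It is in P for exit width $1$. It is PSPACE-hard for exit width $2$, even without dead ends and with weights in $\{-1,0,1\}$.*

A negative value is at most $-2^{-s}$. So already for $k=2$, the time in Thm. 22(1) cannot be made polynomial in $s$ and $\log(1/\varepsilon)$ unless P = PSPACE.

**Theorem 25** (optimality of the exponent). *Assume ETH, and let $f$ be computable. No algorithm running in time $f(k)\,s^{o(k)}$ distinguishes value at least $1/2$ from value at most $-1/2$ for closed diagrams of size $s$ and exit width $k$. This holds even without dead ends and with weights in $\{-1,0,1\}$.*

## A Proof of Prop. 21

Keep a relay at every glued pair of ends, as in the proof of Prop. 6. This changes no cone.

We first describe a deterministic subroutine. Its input is $t$ and a pair $(y,x)\in\mathcal R(\mathcal H_t)$ whose finite entries are integers. Its output is a potential of $\mathcal H_t$ with this boundary.

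For each finite $y_i$, the vector $a=(y_i-x_j)_j$ lies in $\mathrm{Fr}_i(\mathcal H_t)$ by (1). Thm. 3 provides a winning strategy in $T_{i,a}[\mathcal H_t]$, and its restriction to $\mathcal H_t$ is safe at $i$. It reaches no exit $j$ with $a_j=\infty$. A path to any other exit $j$ has weight at least $a_j$, because it closes a nonnegative cycle through $h$. So the guarantee of this strategy is at least $a$. Compute the potentials (2) by Bellman–Ford, take their maximum, and raise the exit values to $x$.

Now run the subroutine on $\mathcal H_d$ with entrance value $0$, which is possible by (5). The resulting potential gives each box $X_r$ a boundary in $\mathcal R(\mathcal K_r)\subseteq\mathcal R(\mathcal H_r)$. Run the subroutine on $\mathcal H_r$ with that boundary, and continue recursively. The results agree on shared ends. They therefore define one potential of the unfolded game, with value $0$ at the entrance. By the proof of Lem. 8, choosing a successor of maximal potential is a safe strategy. Since there are no exits, it is winning.

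To find the move at one address, we follow only the boxes in that address. This takes at most $d$ calls of the subroutine. Each call increases the largest finite absolute value by at most $L_d$, so all numbers have $O(s)$ bits. $\square$

## B Proof of Thm. 24

**Membership in PSPACE.** Again keep relays at glued ends. Let $I$ consist of $-\infty$ and the integers in $[-4^s,4^s]$. If the game is winning, formula (2) gives an $I$-valued potential with entrance value $0$. The converse holds by Cor. 9(3).

A recursive procedure decides whether $\mathcal A_t$ has an $I$-valued potential with a prescribed boundary. It enumerates the labelings, by elements of $I$, of the explicit positions of $B_t$ and of the open ends of all its constituents. Glued ends must get equal labels, and the outer ends must get the prescribed ones. For each labeling it checks the inequalities of Def. 5 outside the boxes, and calls itself on each box. The recursion has depth at most $d$, and each level uses polynomial space.

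**Exit width 1.** A front with one exit is empty, all of $\overline{\mathbb R}$, or of the form $\{a\mid a\le b\}$. For $\mathcal A_t$, this $b$ is an integer in $[-4^s,4^s]$. Run the algorithm of Thm. 20, but find each front exactly, by binary search with Lem. 14. A front with no exits needs a single test. Inductively $\mathcal R(\mathcal K_t)=\mathcal R(\mathcal H_t)=\mathcal R(\mathcal A_t)$, and $\mathcal K_t$ needs at most one vector per entrance. The total time is polynomial.

**Hardness.** A *subset-sum game* has $r$ rounds and a target $Z$. In round $t$, a designated player chooses one of two natural numbers $\alpha_t,\beta_t$, knowing all earlier choices. Player $\exists$ wins iff the chosen numbers sum to $Z$. With numbers in binary, deciding the winner is PSPACE-complete [10].

For an integer $c$, let $\langle c\rangle\colon1\to1$ be a chain of $|c|$ positions of weight $\operatorname{sign}(c)$. Repeated doubling and binary expansion describe it by a diagram of exit width $1$, whose size is polynomial in the bit length of $c$. All other positions below have weight $0$.

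Define named components $Y_{r+1},Y_r,\dots,Y_1\colon1\to2$ as follows.

- In $Y_{r+1}$, player $\forall$ goes either through $\langle-Z\rangle$ to exit 1, or through $\langle Z\rangle$ to exit 2.
- In $Y_t$, the player of round $t$ chooses $c\in\{\alpha_t,\beta_t\}$. Each choice leads to its own box $Y_{t+1}$. Exit 1 of this box leads through $\langle c\rangle$ to exit 1, and its exit 2 leads through $\langle-c\rangle$ to exit 2.

The unfolding of $Y_1$ is acyclic, has no dead ends, and its choices form a tree. So its memoryless $\exists$-strategies are all safe, and they are exactly the $\exists$-strategies of the subset-sum game. After choices with sum $\Sigma$, player $\forall$ can reach exit 1 with weight $\Sigma-Z$ or exit 2 with weight $Z-\Sigma$. Hence $(0,0)\in\mathrm{Fr}_1(Y_1)$ iff $\exists$ can force $\Sigma=Z$. By Lem. 14 this holds iff $T_{1,(0,0)}[Y_1]$ is winning. This diagram has polynomial size, exit width $2$, no dead ends, and weights in $\{-1,0,1\}$. $\square$

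The same construction shows that exact fronts can be large. Give all rounds to $\exists$, and take $Z=0$, $\alpha_t=0$ and $\beta_t=2^{t-1}$. Then the front of $Y_1$ has the $2^r$ maximal points $(c,-c)$ with $0\le c<2^r$.

## C Proof of Thm. 25

Under ETH, no algorithm decides in time $f(\kappa)N^{o(\kappa)}$, for computable $f$, whether a simple graph on $N$ vertices has a clique of size $\kappa$ [7]. Take such a graph on $[N]$, with at least one edge and with $2\le\kappa\le N$. Put $\Lambda=2\kappa+6\ge10$.

We use the chains $\langle c\rangle$ of Appendix B, and all other positions have weight $0$. Define named components $Y_{\kappa+1},\dots,Y_1\colon1\to2\kappa$, with exits $i^+$ and $i^-$ for $i\in[\kappa]$.

- In $Y_{\kappa+1}$, player $\forall$ picks indices $i<j$. Player $\exists$ picks an ordered pair $(u_i,u_j)$ of adjacent vertices. In one further move, $\forall$ picks $l\in\{i,j\}$ and goes either through $\langle-\Lambda^{2u_l-1}\rangle$ to exit $l^+$, or through $\langle\Lambda^{2u_l+1}\rangle$ to exit $l^-$.
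- In $Y_i$, for $i\le\kappa$, player $\exists$ picks $v_i\in[N]$. Each choice leads to its own box $Y_{i+1}$. Exit $i^+$ of this box leads through $\langle\Lambda^{2v_i}\rangle$ to exit $i^+$. Its exit $i^-$ leads through $\langle-\Lambda^{2v_i}\rangle$ to exit $i^-$. Its other exits lead to the exits of the same name.

Close the diagram as $T_{1,(0,\dots,0)}[Y_1]$. It has size $N^{O(1)}$, exit width $2\kappa$, no dead ends, and weights in $\{-1,0,1\}$.

Every memoryless play repeats one cycle through the relay $h$. This cycle consists of one positive chain, one negative chain, and at most $2\kappa+6=\Lambda$ other positions. These are $\kappa+3$ choice positions, at most $\kappa+1$ exit relays, and two positions of the test context.

The two chain lengths are distinct positive powers of $\Lambda$. If the shorter is $\ell$ and the longer is $\ell'$, then $\ell\ge\Lambda$ and $\ell'\ge10\ell$. So the mean of the cycle has the sign of the longer chain, and its absolute value is at least

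$$\frac{\ell'-\ell}{\ell'+2\ell}\ge\frac34.$$

At exit $l^+$ the positive chain is longer iff $v_l\ge u_l$. At exit $l^-$ it is longer iff $v_l\le u_l$.

If the graph has a clique $v_1,\dots,v_\kappa$, then $\exists$ chooses it and always answers $(u_i,u_j)=(v_i,v_j)$. The value is then at least $3/4$.

Otherwise, each $\exists$-strategy chooses some $v_i,v_j$ with $i<j$ that are equal or nonadjacent. Player $\forall$ picks these indices. The answer of $\exists$ has $u_l\ne v_l$ for some $l\in\{i,j\}$, and $\forall$ takes the exit at which the negative chain is longer. The value is then at most $-3/4$.

An algorithm as in the statement would therefore decide the clique problem in time $f(2\kappa)N^{o(\kappa)}$, contradicting ETH. $\square$
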